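\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\scA}{\mathscr{A}}
\newcommand{\scB}{\mathscr{B}}
\newcommand{\piN}{\vc{\pi}^{(N)}}
\newcommand{\lev}{\Delta^{\mathrm{lev}}}

\begin{document}

\begin{center}
{\large\bf SHARP TAIL CONDITIONS FOR THE TOTAL-VARIATION FORMULA
FOR LEVEL-INCREMENT TRUNCATION OF REFLECTED M/G/1-TYPE
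MARKOV CHAINS WITH LONG PHASE MEMORY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies the level-increment (LI) truncation of M/G/1-type Markov
chains with a reflecting boundary and countably many phases, under uniform
drift and tail conditions. For finitely many phases, Ouchi and Masuyama gave a
formula for the total-variation error, assuming that the $G$-matrix is
aperiodic and that the integrated tail distribution $F$ of the increments is
$p$th-order long-tailed for some $p>1$. We find the exact trade-off between $p$
and the memory of the phase process. Let $F$ be long-tailed. The formula, with
its constant corrected, holds for all chains with an aperiodic $G$-matrix and a
phase return-time tail $O(m^{-1-1/p})$ if and only if $F$ is $p$th-order
long-tailed. For chains that move down without changing phase with uniformly
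positive probability, the same criterion applies when $p\ge2$, but no further
condition on $F$ is needed when $p<2$. A two-phase example shows that
aperiodicity cannot be dropped.
\end{abstract}

\section{Introduction}

The level-increment (LI) truncation of an M/G/1-type Markov chain replaces each
upward jump larger than $N$ by a jump of size $N$. It makes the sums in
Ramaswami's recursion finite, and it changes the stationary distribution from
$\vc{\pi}$ to an approximation $\piN$. The natural scale for the error is the
tail $\ol F(N)$ of the integrated tail distribution $F$ of the jumps.

For finitely many phases, Ouchi and Masuyama found the error at each fixed level
for long-tailed $F$ \cite{OM-level} and for light tails \cite{OM-geo}. In
\cite[Theorem~3.5]{OM-tv} they state that the total-variation error
$\|\piN-\vc{\pi}\|$ is also asymptotically proportional to $\ol F(N)$. That
theorem has two hypotheses that the level-wise formula does not need: the
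$G$-matrix is aperiodic, and $F$ belongs, for some $p>1$, to the class $\calL^p$
of $p$th-order long-tailed distributions. They ask for the removal of the first
hypothesis and for a geometric version \cite[Section~4]{OM-tv}. The classes
$\calL^p$ are due to Masuyama \cite{Masu13} and extend the square-root
insensitivity that arises in sampling at heavy-tailed times \cite{AKS,JM}. In
\cite{OM-tv} the value of $p$ plays no role. Known results on stationary tails
do not suggest a role for it either: for modulated random walks with uniformly
negative drift and dominated jump tails, the subexponential asymptotics of the
maximum need only a finite mean regeneration time \cite[Theorem~2.1]{FKZ}. We
know of no earlier work on the error of LI truncation with infinitely many
phases.

Our aim is to determine how far these hypotheses can be weakened. We treat
chains with a reflecting boundary and countably many phases, under drift and
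tail conditions that are uniform in the phase (Assumption~\ref{as:basic}). Let
$F$ be long-tailed, and consider the chains with an aperiodic $G$-matrix whose
phase return time has tail $O(m^{-1-1/p})$. We prove that $F\in\calL^p$ is
\emph{necessary and sufficient} for the total-variation formula to hold
throughout this class. (The constant in \cite{OM-tv} has to be doubled; see
Remark~\ref{rem:two}.) Next consider the subclass in which the level falls
without a phase change with uniformly positive probability, as in a uniformized
queue with an exponential server. Here the answer is discontinuous in $p$:
long-tailedness suffices for $p<2$, whereas $F\in\calL^p$ is needed for every
$p\ge2$. The failures occur although the level-wise formula remains valid, and
they can be seen in the distribution of the level alone. We also give a two-phase
chain showing that aperiodicity cannot be removed from the theorem of
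\cite{OM-tv}.

Three sections follow. Section~\ref{sec:pre} describes the chains and their
truncation. Section~\ref{sec:main} states upper and lower bounds for the error
and derives the main theorem from them. Section~\ref{sec:con} closes with
remarks on the scope of the results. The appendices contain the proofs of the
bounds.

\section{Preliminaries}\label{sec:pre}

In this section we define the chain, then state the standing assumption, and
finally introduce the truncation and its errors.

Let $\bbN=\{1,2,\dots\}$, $\bbZ_+=\bbN\cup\{0\}$, $x\wedge y=\min(x,y)$ and
$x^+=\max(x,0)$. We write $\vc e$ for a column vector of ones and, as in
\cite{OM-tv}, $\|\vc x\|=\sum_i|x_i|$. Inequalities between matrices are
entrywise. The letters $c$ and $C$ denote positive constants that do not depend
on $N$ or other running indices. They may depend on the chain unless we say
otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

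Let $\bbM$ be a finite or countable set of phases. Let $\vc A(n)$, $n\ge-1$, be
nonnegative matrices on $\bbM$ whose sum $\vc A$ is stochastic. They define a
Markov additive process $(S_t,J_t)$, with $S_t=\xi_1+\dots+\xi_t$, through
\[
\PP(\xi_{t+1}=n,\ J_{t+1}=j\mid J_t=i)=A_{i,j}(n).
\]
Subscripts on $\PP$ and $\EE$ specify $J_0$ or its law. The level evolves by
$X_{t+1}=(X_t+\xi_{t+1})^+$. Thus $(X_t,J_t)$ has the M/G/1-type transition
matrix
\[
\vc P=\begin{pmatrix}
\vc A(-1)+\vc A(0)&\vc A(1)&\vc A(2)&\cdots\\
\vc A(-1)&\vc A(0)&\vc A(1)&\cdots\\
\vc O&\vc A(-1)&\vc A(0)&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
All chains in this paper have this reflecting boundary. Put
$\ol{\vc A}(k)=\sum_{n>k}\vc A(n)$ and $\ol{\vc m}_A=\sum_n n\vc A(n)\vc e$.

Throughout, $h$ is a probability distribution on $\bbN$ with unbounded support
and finite mean $\mu$. It describes the sizes of upward jumps. For $x\ge0$ let
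\[
\ol H(x)=\sum_{n>x}h(n),\qquad
\ol F(x)=1-F(x)=\frac1\mu\int_x^\infty\ol H(y)\,dy .
\]

\begin{ASSU}\label{as:basic}
\hfill
\begin{enumerate}
\item $\vc P$ is irreducible, and $\vc A$ has a stationary distribution
$\vc\varpi$.
\item $\ol{\vc m}_A+\vc A\vc v-\vc v\le-\delta\vc e$ for some bounded vector
$\vc v$ and some $\delta>0$.
\item There are $c_0,C_0>0$ such that $\ol{\vc A}(k)\le C_0\ol H(k)\vc A$ and
$\vc\varpi\ol{\vc A}(k)\vc e\ge c_0\ol H(k)$ for all $k\in\bbZ_+$.
\end{enumerate}
\end{ASSU}

By (ii), the mean drift $\sigma:=\vc\varpi\ol{\vc m}_A$ is negative. Conversely,
if $\bbM$ is finite, every irreducible chain with $\sigma<0$ and unbounded jumps
satisfies Assumption~\ref{as:basic}: let $\vc v$ solve
$(\vc I-\vc A)\vc v=\ol{\vc m}_A-\sigma\vc e$, and take $h(n)$ proportional to
$\vc\varpi\vc A(n)\vc e$.

Let $T_m=\inf\{t\in\bbZ_+:S_t=-m\}$. The process $S_t+v_{J_t}+\delta t$ is a
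supermartingale, so optional stopping gives
\begin{equation}\label{eq:U}
u_i:=\EE_i[T_1]\le U:=(1+2\sup\nolimits_j|v_j|)/\delta,\qquad i\in\bbM.
\end{equation}
The $G$-matrix, defined by $G_{i,j}=\PP_i(J_{T_1}=j)$, is therefore stochastic.
The row $\vc G^m(i,\cdot)$ is the law of $J_{T_m}$ under $\PP_i$.

The LI truncation $\vc P^{(N)}$, $N\in\bbN$, is obtained by replacing $\xi_t$
with $\xi_t\wedge N$ and keeping the phase process. By Loynes' construction
\cite{Loynes}, its unique stationary distribution $\piN$ is the law of
\begin{equation}\label{eq:loynes}
\Bigl(\,\sup_{t\in\bbZ_+}\sum_{s=1-t}^{0}(\xi_s\wedge N),\ J_0\Bigr),
\end{equation}
where $(\xi_s,J_s)_{s\in\bbZ}$ is stationary. Omitting the truncation gives the
stationary distribution $\vc\pi$ of $\vc P$. We write $\vc\pi(x)$ for the
subvector at level $x$. Note that
$\sum_x\piN(x)=\sum_x\vc\pi(x)=\vc\varpi$. We define
\begin{gather*}
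\Delta_N=\|\piN-\vc\pi\|,\qquad
\lev_N=\sum_{x=0}^\infty\bigl|(\piN(x)-\vc\pi(x))\vc e\bigr|\le\Delta_N,\\
\theta_N=\frac1{-\sigma}\sum_{j=1}^\infty j\,\vc\varpi\vc A(N+j)\vc e
\asymp\ol F(N).
\end{gather*}
Thus $\Delta_N$ is the total-variation error, $\lev_N$ is the error in the law of
the level, and $\theta_N$ is the relative change in drift caused by the
truncation. The \emph{total-variation formula} is the statement
\begin{equation}\label{eq:TV}
\lim_{N\to\infty}\Delta_N/\theta_N=2 .
\end{equation}

\begin{REM}\label{rem:two}
The level-wise formula \cite[Theorem~5.2]{OM-level} has the form
$(\piN(x)-\vc\pi(x))/\ol F(N)\to\theta\vc\pi(x)$ with a constant $\theta>0$. For
a reflecting boundary, $\theta\ol F(N)\sim\theta_N$. In
\cite[Theorem~3.5]{OM-tv} the limit of $\Delta_N/\ol F(N)$ is given as $\theta$.
However, the entries of $\piN-\vc\pi$ sum to zero, so $\Delta_N$ is twice the sum
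of their positive parts. Fatou's lemma then yields
$\liminf\Delta_N/\ol F(N)\ge2\theta$. Hence \eqref{eq:TV} is that formula with
the necessary factor $2$. Our proofs do not use \cite[Theorem~3.5]{OM-tv}.
\end{REM}

\section{Main Results}\label{sec:main}

We first define the classes of chains to be compared. We then state upper and
lower bounds for the error and combine them into the main theorem.

\begin{ASSU}\label{as:aper}
There is a phase $o$ with $\gcd\{m\in\bbN:(\vc G^m)_{o,o}>0\}=1$.
\end{ASSU}

For finite $\bbM$ this follows from the aperiodicity assumption of \cite{OM-tv}.
We fix such a phase $o$ and measure the memory of the phase process by
\[
\tau=\inf\{t\in\bbN:J_t=o\},\qquad r(m)=\PP_{\vc\varpi}(\tau\ge m).
\]
Recall the standard identity
\begin{equation}\label{eq:kac}
\PP_{\vc\varpi}(\tau=m)=\varpi_o\,\PP_o(\tau\ge m),\qquad m\in\bbN.
\end{equation}

\begin{DEF}
A chain is \emph{lazy} if $\vc A(-1)\ge\varepsilon\vc I$ for some
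$\varepsilon>0$. For $p>1$, let $\scA_p(h)$ be the class of chains that satisfy
Assumptions~\ref{as:basic} and \ref{as:aper} and
$\PP_o(\tau>m)=O(m^{-1-1/p})$. Let $\scB_p(h)$ be the class of lazy chains in
$\scA_p(h)$.
\end{DEF}

A lazy chain satisfies Assumption~\ref{as:aper} at every phase. By
\eqref{eq:kac}, each chain in $\scA_p(h)$ has $r(m)=O(m^{-1/p})$.

To state the bounds, we define, for $L\ge1$,
\begin{equation}\label{eq:Q}
Q_L(N)=\sum_{j=1}^\infty h(N+j)\Bigl(1\wedge\frac jL\Bigr)
=\frac1L\int_N^{N+L}\ol H(y)\,dy
=\mu\,\frac{\ol F(N)-\ol F(N+L)}{L},
\end{equation}
so that $Q_1(N)=\ol H(N)$, and we put
\[
W_1(N)=\sum_{m=1}^N r(m)\,Q_1(N),\qquad
W_2(N)=\sum_{m=1}^N r(m)\,Q_{\sqrt m}(N).
\]
The classes $\calL$ and $\calL^p$ are recalled in Appendix~\ref{app:L}.

\begin{THM}\label{th:upper}
Let Assumptions~\ref{as:basic} and \ref{as:aper} hold. Take $W=W_1$, or take
$W=W_2$ if the chain is lazy. Then $\Delta_N\le C(\theta_N+W(N))$. If moreover
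$F\in\calL$, then
\begin{gather}
\|\piN(x)-\vc\pi(x)-\theta_N\vc\pi(x)\|=o(\theta_N)
\quad\text{for each }x\in\bbZ_+,\label{eq:levelwise}\\
(2-o(1))\,\theta_N\le\lev_N\le\Delta_N\le(2+o(1))\,\theta_N+CW(N).
\label{eq:sandwich}
\end{gather}
\end{THM}

The next theorem shows that the terms $W_1$ and $W_2$ cannot be improved.

\begin{THM}\label{th:lower}
Let $p>1$.
\begin{enumerate}
\item Suppose that $F\notin\calL^p$. For every $K>0$, some chain in $\scA_p(h)$
has $\limsup_{N}\lev_N/\theta_N>K$. If $p\ge2$, this chain can be chosen in
$\scB_p(h)$.
\item Suppose that $h$ is eventually nonincreasing. There are a chain in
$\scA_p(h)$ with $\Delta_N\ge cW_1(N)$ and a chain in $\scB_p(h)$ with
$\Delta_N\ge cW_2(N)$, for all large $N$. Both have $r(m)\asymp m^{-1/p}$.
\item Suppose that $h$ is eventually nonincreasing. There is a two-phase chain
that satisfies Assumption~\ref{as:basic}, has a $G$-matrix of period two, and has
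$\Delta_N\ge cN\ol H(N)$ for all large $N$.
\end{enumerate}
\end{THM}

Theorems~\ref{th:upper} and \ref{th:lower} are proved in
Appendices~\ref{app:upper} and \ref{app:lower}. Together they give our main
theorem, which needs no monotonicity of $h$.

\begin{THM}\label{th:main}
Let $F\in\calL$ and $p>1$.
\begin{enumerate}
\item Formula \eqref{eq:TV} holds for every chain in $\scA_p(h)$ if and only if
$F\in\calL^p$.
\item If $p<2$, then \eqref{eq:TV} holds for every chain in $\scB_p(h)$.
\item If $p\ge2$, then \eqref{eq:TV} holds for every chain in $\scB_p(h)$ if and
only if $F\in\calL^p$.
\end{enumerate}
All three statements remain true with $\lev_N$ in place of $\Delta_N$.
\end{THM}

\begin{proof}
Necessity in (i) and (iii) is Theorem~\ref{th:lower}(i) with $K=2$. If
$F\in\calL^p$, then Lemma~\ref{lem:hazard} gives
$W_1(N)\le CN^{1-1/p}\ol H(N)=o(\theta_N)$ for each chain in $\scA_p(h)$. Thus
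\eqref{eq:sandwich} proves sufficiency. For (ii), we use \eqref{eq:Q} to write
\[
\frac{W_2(N)}{\ol F(N)}
=\mu\sum_{m=1}^N\frac{r(m)}{\sqrt m}
\Bigl(1-\frac{\ol F(N+\sqrt m)}{\ol F(N)}\Bigr).
\]
Each bracket lies in $[0,1]$ and tends to zero because $F\in\calL$. Since $p<2$,
the series $\sum_m r(m)/\sqrt m$ converges. Dominated convergence gives
$W_2(N)=o(\theta_N)$, and \eqref{eq:sandwich} applies again.
\end{proof}

\begin{REM}
By the same proof and \eqref{eq:kac}, under Assumptions~\ref{as:basic} and
\ref{as:aper}, formula \eqref{eq:TV} holds for all $F\in\calL$ if
$\EE_o[\tau^2]<\infty$, or if the chain is lazy and $\EE_o[\tau^{3/2}]<\infty$.
The first case includes all finite phase spaces. If
$\PP_o(\tau>m)\asymp m^{-1-1/p}$, the visits to $o$ form a long-range dependent
renewal process with Hurst index $1-1/(2p)$ \cite{Daley}. The threshold $p=2$
for lazy chains is therefore the Hurst index $3/4$.
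\end{REM}

The bounds have a simple interpretation. After a jump of size $N+j$, the original
chain descends through the same levels as the truncated one, but at each level
its phase has made $j$ more transitions of $\vc G$. The resulting mismatch lasts
until the phase process forgets its past, which accounts for the factor $r(m)$
at depth $m$. For a lazy chain, the descent also blurs a shift by $j$ over a
window of width $\sqrt m$, which accounts for the factor $1\wedge(j/\sqrt m)$.
The mismatch is spread over many levels, so it does not affect
\eqref{eq:levelwise}.

We end this section with the size of the effect for $\ol H(n)=\exp(-n^\beta)$,
$n\in\bbZ_+$, where $0<\beta\le1$. In this case $h$ is nonincreasing,
$\ol F(N)\asymp N^{1-\beta}\ol H(N)$ and
$Q_L(N)/\ol F(N)\asymp1/\max(L,N^{1-\beta})$. Theorems~\ref{th:upper} and
\ref{th:lower}(ii) give the following table. Each entry bounds the order of
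$\Delta_N/\theta_N$ for every chain in the class, and one chain in the class has
this order for all large $N$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Class & Worst-case order of $\Delta_N/\theta_N$\\
\hline
$\scA_p(h)$, $p>1$ & $1+N^{\beta-1/p}$\\
$\scB_p(h)$, $1<p<2$ & $1$\\
$\scB_2(h)$ & $1$ if $\beta\le1/2$;\quad $\log N$ if $\beta>1/2$\\
$\scB_p(h)$, $p>2$ & $1+N^{\min(\beta,1/2)-1/p}$\\
\hline
\end{tabular}
\end{center}
The case $\beta=1$ shows that long memory can change the order of the error even
for geometric jumps. For $\beta<1$, the distribution $F$ is subexponential and
lies in $\calL^p$ for $1<p<1/\beta$. The two-phase chain of
Theorem~\ref{th:lower}(iii) then meets every hypothesis of
\cite[Theorem~3.5]{OM-tv} except aperiodicity, and yet
$\Delta_N/\ol F(N)\ge cN^\beta\to\infty$. So that hypothesis cannot be removed,
whatever constant is put in the formula.

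\section{Concluding Remarks}\label{sec:con}

For reflected chains under Assumptions~\ref{as:basic} and \ref{as:aper}, the
order of long-tailedness that guarantees the total-variation formula is
determined by the return-time exponent of the phase process. Laziness removes the
need for a higher order below the Hurst index $3/4$, but from that index on it
does not weaken the condition at all. Our necessity statements concern classes of
chains, and a particular chain with long memory may still satisfy the formula.
Our upper bounds use the fact that the level has no influence on the phase
process. We have not treated general boundary blocks, for which this fails.

\appendix

\section{High-order Long-tailed Distributions}\label{app:L}

We recall the classes $\calL^p$ and then express membership of $F$ in terms of
$\ol H/\ol F$.

\begin{DEF}[{\cite[Definition~1.1]{Masu13}}]
A nonnegative random variable $Y$ is \emph{long-tailed} if $\PP(Y>x)>0$ for all
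$x$ and $\PP(Y>x+y)\sim\PP(Y>x)$ as $x\to\infty$ for every $y>0$. For $p\ge1$,
its distribution belongs to $\calL^p$ if $Y^{1/p}$ is long-tailed. We write
$\calL=\calL^1$.
\end{DEF}

\begin{PROP}[{\cite[Lemma~A.2]{Masu13}}]\label{prop:Lp}
For $p\ge1$, we have $F\in\calL^p$ if and only if
$\ol F(x-x^{1-1/p})\sim\ol F(x)$ as $x\to\infty$.
\end{PROP}

\begin{LEM}\label{lem:hazard}
For $p\ge1$, we have $F\in\calL^p$ if and only if
$n^{1-1/p}\ol H(n)/\ol F(n)\to0$ as $n\to\infty$ through the integers.
\end{LEM}

\begin{proof}
Put $y=x^{1-1/p}$. Monotonicity of $\ol H$ gives
\[
y\ol H(x)\le\mu\{\ol F(x-y)-\ol F(x)\}\le y\ol H(x-y).
\]
The left inequality and Proposition~\ref{prop:Lp} prove necessity. Conversely,
the stated limit implies $\ol F(n+1)\sim\ol F(n)$, so it also holds along the
reals. Since $y\sim(x-y)^{1-1/p}$, the right inequality gives
$\ol F(x-y)-\ol F(x)=o(\ol F(x-y))$.
\end{proof}

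\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Assumptions~\ref{as:basic} and \ref{as:aper} are in force in this appendix. We
first bound the mixing of $\vc G$ and the mean level under $\piN$. We then split
$\piN-\vc\pi$ into three terms and estimate each of them.

\subsection{Two lemmas}

The first lemma transfers the return-time tail of $\vc A$ to a mixing rate for
$\vc G$. Its proof uses the approach of Erd\H{o}s, Feller and Pollard \cite{EFP}
to renewal sequences. For rates of convergence of a chain in terms of its own
return times, see Pitman \cite{Pitman}.

\begin{LEM}\label{lem:mix}
There is a probability vector $\vc g=\vc g\vc G$ such that
$\rho_i(m):=\|\vc G^m(i,\cdot)-\vc g\|$ is nonincreasing in $m$ and tends to zero
for each $i$. The column vectors $\vc\rho(m)=(\rho_i(m))_i$ satisfy
\begin{equation}\label{eq:mix}
\sum_{m=0}^{M-1}\vc\varpi\vc\rho(m)\le C\sum_{m=1}^M r(m),\qquad M\in\bbN.
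\end{equation}
\end{LEM}

\begin{proof}
Start from $J_0=o$, and let $Z_n$ be the value of $S$ at the $n$th return to $o$.
Then $Z$ is a random walk with mean step $\sigma\EE_o[\tau]<0$. Hence
$n_*=\inf\{n:Z_n<0\}$ has finite mean \cite[Chapter~VIII]{Asmu03}. Let
$\chi=-Z_{n_*}$, and let $-Y$ be the minimum of $S$ up to the $n_*$th return.
Each of the first $n_*$ cycles starts at a nonnegative height, and $S$ falls by
at most one per step. So $Y$ is at most the greatest length of these cycles, and
Wald's identity gives
\begin{equation}\label{eq:Y}
\PP(\chi\ge m)\le\PP(Y\ge m)\le\EE[n_*]\,\PP_o(\tau\ge m).
\end{equation}
If $(\vc G^m)_{o,o}>0$, then with positive probability $Z$ attains a new strict
minimum at $-m$, so $m$ is a sum of possible values of $\chi$. By
Assumption~\ref{as:aper}, the support of $\chi$ has greatest common divisor one.

Put $\vc a(m)=\vc G^m(o,\cdot)$. On $\{Y<m\}$ the time $T_m$ comes after the
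$n_*$th return. The strong Markov property therefore yields
\[
\vc a(m)=\sum_{\ell=1}^m\PP(\chi=\ell)\,\vc a(m-\ell)+\vc b(m),\qquad
\|\vc b(m)\|\le2\PP(Y\ge m),\qquad m\in\bbZ_+.
\]
Let $q(m)=\PP(\chi>m)$ and $\vc a'(m)=\vc a(m)-\vc a(m-1)$, where
$\vc a(-1)=\vc0$. We denote generating functions by hats. Since
$1-\EE z^\chi=(1-z)\hat q(z)$, the renewal equation becomes
$\widehat{\vc a'}=\hat{\vc b}/\hat q$.

The series $\hat q$ has summable coefficients and no zero in the closed unit
disc. By Wiener's lemma, $1/\hat q$ is a power series with absolutely summable
coefficients. We may thus choose a polynomial $\hat y$ such that the coefficients
of $\hat x:=1-\hat y\hat q$ have absolute sum at most $1/2$. Then
\begin{equation}\label{eq:neumann}
\widehat{\vc a'}=\hat{\vc b}\,\hat y\sum_{n=0}^\infty\hat x^{\,n}.
\end{equation}
For a scalar or vector sequence $f$, set $|f|=\sum_m\|f(m)\|$ and
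$|f|_M=\sum_m(m\wedge M)\|f(m)\|$. The weight $m\wedge M$ is subadditive, so
$|f*f'|_M\le|f|_M|f'|+|f||f'|_M$ for scalar $f'$. In particular,
$|x^{*n}|_M\le n2^{1-n}|x|_M$ and $|x|_M\le C(1+|q|_M)$. Now
\eqref{eq:neumann}, \eqref{eq:Y} and \eqref{eq:kac} give $|\vc a'|<\infty$ and
\[
|\vc a'|_M\le C(1+|q|_M+|\vc b|_M)\le C\,\EE_{\vc\varpi}[\tau\wedge M]
=C\sum_{m=1}^M r(m).
\]
Hence $\vc a(m)$ converges in norm to a probability vector $\vc g=\vc g\vc G$,
and $\sum_{m<M}\rho_o(m)\le|\vc a'|_M$. Each $\rho_i$ is nonincreasing because
$\vc G$ is a contraction.

Finally, start from any phase $i$. On $\{\tau\le m\}$ we have $T_m\ge\tau$ and
$m+S_\tau\ge m-\tau$, and the conditional law of $J_{T_m}$ given the past at
time $\tau$ is $\vc a(m+S_\tau)$. Therefore
\[
\rho_i(m)\le2\PP_i(\tau>m)+\EE_i[\rho_o(m-\tau);\,\tau\le m].
\]
This tends to zero. Averaging over $\vc\varpi$ and summing over $m<M$ proves
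\eqref{eq:mix}.
\end{proof}

In the second lemma we separate the increments from their conditional means
given the phases. A similar splitting is used in \cite{FKZ}.

\begin{LEM}\label{lem:mean}
For all $N\in\bbN$ and all bounded column vectors $\vc f\ge\vc0$ on $\bbM$,
\[
\sum_{x=0}^\infty x\,\piN(x)\vc f\le
C\bigl(N\vc\varpi\vc f+\sup\nolimits_i f_i\bigr).
\]
\end{LEM}

\begin{proof}
Let $m_s$ and $m_s^{(N)}\le m_s$ be the conditional means of $\xi_s$ and
$\xi_s\wedge N$ given $(J_{s-1},J_s)$. By Assumption~\ref{as:basic}(iii), the
conditional mean of $|\xi_s|$ is at most $C_1:=1+C_0\mu$. The level in
\eqref{eq:loynes} is at most $V_1+V_2$, where
\[
V_1=\sup_{t\in\bbZ_+}\sum_{s=1-t}^0\Bigl(m_s+\frac\delta2\Bigr),\qquad
V_2=\sup_{t\in\bbZ_+}\sum_{s=1-t}^0
\Bigl(\xi_s\wedge N-m_s^{(N)}-\frac\delta2\Bigr).
\]
The variables $m_s+v_{J_s}-v_{J_{s-1}}+\delta$ are bounded supermartingale
differences. By Azuma's inequality, the $t$th sum in $V_1$ exceeds
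$y+2\sup_i|v_i|$ with probability at most $e^{-c(y+t)}$ for $y\ge0$. Summing over
$t$ shows that $\EE V_1<\infty$, and $V_1$ does not depend on $N$.

Given the whole phase path $J$, the variables $\xi_s\wedge N-m_s^{(N)}$ are
independent and centered. They are bounded in modulus by $2N$ and have variance
at most $C_1N$. Take $a=c/N$ with $c=\min\{1/2,\delta/(2C_1)\}$. Since
$e^y\le1+y+y^2$ for $|y|\le1$, their moment generating functions at $a$ are at
most $e^{a\delta/2}$. The maximal inequality for nonnegative supermartingales
gives $\PP(V_2>y\mid J)\le e^{-ay}$, so $\EE[V_2\mid J]\le N/c$. The lemma
follows by bounding $\EE[(V_1+V_2)f_{J_0}]$.
\end{proof}

\subsection{A difference formula}

The formula below is a version of \cite[Lemma~4.2]{OM-level} for the reflecting
boundary, valid at all levels. For a summable row vector $\vc\alpha$ on $\bbM$,
let $\langle\vc\alpha\rangle_\ell$ be the vector on $\bbZ_+\times\bbM$ that equals
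$\vc\alpha$ at level $\ell$ and vanishes elsewhere. Define the occupation vector
\[
[\vc\alpha]_\ell(x,j)=\sum_i\alpha_i\,
\EE_i\Bigl[\,\sum_{t=0}^{T_1-1}\mathbf 1(\ell+S_t=x,\ J_t=j)\Bigr].
\]
It vanishes below level $\ell$. With $\vc u=(u_i)$ from \eqref{eq:U}, we have
\begin{equation}\label{eq:occ}
\|[\vc\alpha]_\ell\|\le U\|\vc\alpha\|,\qquad
[\vc\alpha]_\ell\,\vc e=\vc\alpha\vc u,\qquad
[\vc\alpha]_\ell(\vc I-\vc P)
=\langle\vc\alpha\rangle_\ell-\langle\vc\alpha\vc G\rangle_{(\ell-1)^+}.
\end{equation}
Since $\vc P$ is irreducible and positive recurrent, its summable invariant
vectors are the multiples of $\vc\pi$. Thus $[\vc g]_0=(\vc g\vc u)\vc\pi$.
Adding up the mean increments before $T_1$ gives
$-1=\EE_{\vc g}[S_{T_1}]=(\vc g\vc u)\sigma$. Hence
\begin{equation}\label{eq:g}
\vc g\vc u=1/(-\sigma),\qquad[\vc g]_0=\vc\pi/(-\sigma).
\end{equation}

\begin{LEM}\label{lem:diff}
For $x\in\bbZ_+$ and $j\in\bbN$, put $\vc\alpha_{x,j}=\piN(x)\vc A(N+j)$. Then
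$\piN-\vc\pi=\vc E_1-\vc E_2+\vc E_3$, where
\begin{gather*}
\vc E_1=\sum_{x,j}\sum_{m=0}^{j-1}[\vc\alpha_{x,j}\vc G^{x+N+m}]_0,\qquad
\vc E_2=\sum_{x,j}\sum_{m=0}^{j-1}[\vc\alpha_{x,j}\vc G^m]_{x+N+j-m},\\
\vc E_3=\sum_{x,j}\sum_{m=0}^{x+N-1}
[\vc\alpha_{x,j}(\vc G^m-\vc G^{m+j})]_{x+N-m}.
\end{gather*}
\end{LEM}

\begin{proof}
The series converge in norm by \eqref{eq:occ}, Lemma~\ref{lem:mean} with
$\vc f=\vc e$, and $\mu<\infty$. Write $\vc\alpha=\vc\alpha_{x,j}$ and $y=x+N$.
The contribution of $(x,j)$ to $\vc E_1-\vc E_2+\vc E_3$ is
\[
\vc\Psi=\sum_{m=0}^{y-1}[\vc\alpha\vc G^m]_{y-m}
-\sum_{m=0}^{y+j-1}[\vc\alpha\vc G^m]_{y+j-m}
+\sum_{m=y}^{y+j-1}[\vc\alpha\vc G^m]_0 .
\]
By \eqref{eq:occ} we have $\vc\Psi\vc e=0$ and, after telescoping,
$\vc\Psi(\vc I-\vc P)=\langle\vc\alpha\rangle_y-\langle\vc\alpha\rangle_{y+j}$.
The sum of the last expression over $(x,j)$ is $\piN(\vc P^{(N)}-\vc P)$. Also,
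\begin{equation}\label{eq:pert}
(\piN-\vc\pi)(\vc I-\vc P)=\piN(\vc P^{(N)}-\vc P).
\end{equation}
The two sides of the claimed formula thus differ by a summable invariant vector
of total mass zero, which must vanish.
\end{proof}

\subsection{Estimates of the three terms}

Let $\vc\phi(j)\ge\vc0$ be column vectors that are nondecreasing in $j\in\bbN$.
Summation by parts and Assumption~\ref{as:basic}(iii) give
\begin{equation}\label{eq:dom}
\sum_j\vc A(N+j)\vc\phi(j)\le C_0\sum_jh(N+j)\vc A\vc\phi(j).
\end{equation}

First, we treat $\vc E_1$ and $\vc E_2$, which are nonnegative. Since
$\sum_x\vc\alpha_{x,j}=\vc\varpi\vc A(N+j)$, each has norm at most
$U|\sigma|\theta_N$. If every power of $\vc G$ in their definitions is replaced
by $\vc e\vc g$, then by \eqref{eq:g} the vector $\vc E_1$ becomes
$\theta_N\vc\pi$ and the mass of $\vc E_2$ becomes $\theta_N$. We apply
\eqref{eq:dom} with $\vc\phi(j)=\sum_{m<j}\vc\rho(m)$ and obtain
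\begin{equation}\label{eq:E12}
\max\bigl\{\|\vc E_1-\theta_N\vc\pi\|,\ \bigl|\|\vc E_2\|-\theta_N\bigr|\bigr\}
\le UC_0\sum_{m=0}^\infty\ol H(N+m)\,\vc\varpi\vc\rho(m).
\end{equation}
If $F\in\calL$, the right-hand side is $o(\theta_N)$. Indeed,
$\vc\varpi\vc\rho(m)\to0$ and $\sum_m\ol H(N+m)=\mu\ol F(N)$, while each single
term is $o(\ol F(N))$ by Lemma~\ref{lem:hazard}.

Next, we prove that
\begin{equation}\label{eq:E3}
\|\vc E_3\|\le CW(N).
\end{equation}
Let
\[
d_i(m,j)=\max_{1\le\ell\le j}\|\vc G^m(i,\cdot)-\vc G^{m+\ell}(i,\cdot)\|,\qquad
\phi_i(j)=\sum_{m=0}^{N-1}d_i(m,j)\le2N .
\]
As $d_i(m,j)$ is nonincreasing in $m$, its sum over $m<x+N$ is at most
$(1+x/N)\phi_i(j)$. We use \eqref{eq:dom}, and then Lemma~\ref{lem:mean} with
$\vc f=\vc A\vc\phi(j)$, to get
\begin{equation}\label{eq:E3b}
\|\vc E_3\|\le U\sum_{x,j}\Bigl(1+\frac xN\Bigr)\vc\alpha_{x,j}\vc\phi(j)
\le C\sum_jh(N+j)\{1+\vc\varpi\vc\phi(j)\}.
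\end{equation}
The term $1$ contributes $C\ol H(N)\le CW(N)$, because $r(1)=1$. Since
$d_i(m,j)\le2\rho_i(m)$, the bound \eqref{eq:mix} proves \eqref{eq:E3} for
$W=W_1$.

For a lazy chain we add a standard binomial smoothing argument (cf.\ \cite{FW}).
Write $\vc G=\varepsilon\vc I+(1-\varepsilon)\vc G'$ with $0<\varepsilon<1$ and
$\vc G'$ stochastic. Then $\vc G^n$ is a binomial mixture of powers of $\vc G'$.
By unimodality, the norm distance between the binomial laws with $n$ and $n+1$
trials is at most twice the largest atom of the former. Hence
$\|\vc\alpha(\vc G^n-\vc G^{n+1})\|\le C\|\vc\alpha\|/\sqrt{n+1}$ for all summable
$\vc\alpha$. Taking $\vc\alpha=\vc G^{\lfloor m/2\rfloor}(i,\cdot)-\vc g$ and
$n\ge\lceil m/2\rceil$ gives
\[
d_i(m,j)\le C\rho_i(\lfloor m/2\rfloor)\Bigl(1\wedge\frac j{\sqrt{m+1}}\Bigr).
\]
By \eqref{eq:mix}, the partial sums of $\vc\varpi\vc\rho(\lfloor m/2\rfloor)$ are
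at most $C$ times those of $r(m+1)$. The last factor above is nonincreasing in
$m$, so summation by parts yields
$\vc\varpi\vc\phi(j)\le C\sum_{m=1}^Nr(m)\{1\wedge(j/\sqrt m)\}$. With
\eqref{eq:E3b}, this proves \eqref{eq:E3} for $W=W_2$. Both upper bounds for
$\Delta_N$ in Theorem~\ref{th:upper} now follow from the triangle inequality.

Finally, let $F\in\calL$ and fix a level $\ell$. The vector $\vc E_2$ vanishes at
this level for $N\ge\ell$. A term of $\vc E_3$ contributes to it only if
$1\le x+N-m\le\ell$, so $\|\vc E_3(\ell)\|\le2UC_0\ell\,\ol H(N)=o(\theta_N)$.
Together with \eqref{eq:E12}, this proves \eqref{eq:levelwise}. Because
$\lev_N=2\sum_\ell\{(\piN(\ell)-\vc\pi(\ell))\vc e\}^+$, Fatou's lemma gives
$\liminf\lev_N/\theta_N\ge2$. This finishes the proof of
Theorem~\ref{th:upper}.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We construct chains whose phase spends long periods on a cycle. During such a
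period the sum of the level and the position on the cycle is nearly conserved,
modulo the length of the cycle. Truncation shifts this sum, and a test function
detects the shift.

\subsection{Construction}

Let $\lambda=1/(100\mu)$ and fix $\Theta\ge1$. For $k\ge k_0$, put $M_k=4^k$ and
$w_k=\Theta M_k^{-1/p}$. Here $k_0\in\bbN$ is chosen so large that
$w_o:=1-\sum_{k\ge k_0}w_k\ge1/2$. The phase space consists of a phase $o$ and
the cycles $\{k\}\times(\bbZ/d_k\bbZ)$, $k\ge k_0$. On cycle $k$, set $b_j=1$ for
$0\le j<d_k/2$ and $b_j=1/4$ for $d_k/2\le j<d_k$. There are two variants.
\begin{itemize}
\item \emph{Parity variant:} $L_k=1$, $d_k=2$ and $h_k=h$.
\item \emph{Lazy variant:} $L_k=2^k$ and $d_k=8L_k$. If $h$ has finite variance,
then $h_k=h$. Otherwise $h_k(n)=h(n)\mathbf 1(n>M_k)$.
\end{itemize}

Let $R_t=o$ if $J_t=o$, and let $R_t=k$ if $J_t$ lies on cycle $k$. The process
$R$ is an autonomous Markov chain. It moves from $o$ to $k$ with probability
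$w_k/(w_oM_k)$ and from $k$ to $o$ with probability $1/M_k$. Otherwise it stays
where it is, which has probability at least $3/4$. Given the move of $R$, the
step is completed as follows.
\begin{itemize}
\item[(a)] If $R$ stays at $o$, the increment $\xi$ is $-1$ with probability
$1/2$, is $n\in\bbN$ with probability $\lambda h(n)$, and is $0$ otherwise.
\item[(b)] If $R$ stays at $k$ and the position is $j$, then $\xi$ is $-1$ with
probability $1/2$, is $n\in\bbN$ with probability $\lambda b_jh_k(n)$, and is $0$
otherwise. The position moves to $j+\eta$, where $\eta\in\{0,1\}$. In the parity
variant, $\eta=1$ exactly when $\xi$ is odd. In the lazy variant with finite
variance, $\{\eta=1\}$ is a subevent of $\{\xi=0\}$ of probability
$1/2-\lambda b_j\mu$. In the lazy variant with infinite variance,
$\{\eta=1\}=\{\xi=0\}$.
\item[(c)] If $R$ changes, $\xi$ is $-1$ or $0$ with probability $1/2$ each.
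Cycle $k$ is entered at an independent position with the law $\nu_k$ defined
next.
\end{itemize}
In (b), the probability $\gamma_{k,j}$ of $\eta=1$ lies in $[0.49,0.51]$ and is
constant on each half of the cycle. Let $\nu_k(j)$ be proportional to
$1/\gamma_{k,j}$. This is the stationary law of the motion on the cycle. When $h$
has finite variance, the lazy variant is a queue with service probability $1/2$
and i.i.d.\ batch sizes, in which only the arrival probability is modulated.

\begin{LEM}\label{lem:class}
Both variants belong to $\scA_p(h)$, and the lazy variant belongs to $\scB_p(h)$.
They satisfy $r(m)\asymp m^{-1/p}$ and $\theta_N\le\ol F(N)$.
\end{LEM}

\begin{proof}
The states $(x,o)$ communicate by (a). By (c), every other state communicates
with one of them, so $\vc P$ is irreducible. The stationary phase law is given by
$\varpi_o=w_o$ and $\varpi_{(k,j)}=w_k\nu_k(j)$. In each phase the mean increment
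is at most $-1/2+\lambda\mu=-0.49$. This gives Assumption~\ref{as:basic}(ii) with
$\vc v=\vc0$, and also $\theta_N\le\lambda\mu\ol F(N)/0.49\le\ol F(N)$.

Upward jumps accompany only phase transitions of probability at least $1/4$, so
$\ol{\vc A}(n)\le4\lambda\ol H(n)\vc A$. Phase $o$ alone gives
$\vc\varpi\ol{\vc A}(n)\vc e\ge3\lambda\ol H(n)/8$. Moreover $G_{o,o}>0$, and in
the lazy variant $\vc A(-1)\ge(3/8)\vc I$. Finally,
\[
\PP_o(\tau>m)=\frac\Theta{w_o}\sum_{k\ge k_0}M_k^{-1-1/p}(1-1/M_k)^{m-1}
\asymp m^{-1-1/p},
\]
and \eqref{eq:kac} gives the order of $r(m)$.
\end{proof}

\subsection{Test functions}

Let $\omega_k=2\pi/d_k$ and $z_k=e^{\mathrm i\omega_k}$. Define a bounded function
$f_k$ on the state space by
\[
f_k(x,(k,j))=(x\wedge M_k)\,z_k^{x+j},
\]
with $f_k=0$ at all phases outside cycle $k$. Also put
\begin{equation}\label{eq:D}
D_k(N)=\sum_{n=1}^\infty h(N+n)(1-z_k^n)
=(1-z_k)\sum_{\ell=0}^\infty\ol H(N+\ell)z_k^\ell .
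\end{equation}

\begin{LEM}\label{lem:test}
The following hold with constants that depend only on $h$.
\begin{enumerate}
\item On cycle $k$, the function $(\vc I-\vc P)f_k$ has the form $z_k^j\psi(x)$,
where $|\psi|\le C$ and $\psi$ depends on $j$ only through the half of the cycle
that contains $j$. At phase $o$ its modulus is at most $2w_k$. It vanishes on the
other cycles.
\item If $M_k\le N$, then
$|(\piN-\vc\pi)(\vc I-\vc P)f_k|\ge c\,w_kM_k|D_k(N)|$.
\end{enumerate}
\end{LEM}

\begin{proof}
We omit the index $k$ from $z$, $\omega$, $d$ and $M$.

(i) For a step of type (b), we claim that
\begin{equation}\label{eq:cons}
|1-\EE z^{\xi+\eta}|\le C/M .
\end{equation}
In the parity variant the left-hand side is zero. In the lazy variant,
$\omega^2\le1/M$. If the variance is finite, then $\EE[\xi+\eta]=0$, and the
left-hand side is at most $\omega^2\EE[(\xi+\eta)^2]/2$. If the variance is
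infinite, it is at most $1-\cos\omega+2\lambda\ol H(M)$, and $\ol H(M)\le\mu/M$.
This proves \eqref{eq:cons}.

Let $\varphi(x)=x^+\wedge M$. Since $\varphi(0)=\varphi(-1)=0$, reflection causes
no extra term, and
\[
(\vc I-\vc P)f_k(x,(k,j))
=z^{x+j}\bigl\{\varphi(x)-(1-1/M)\,\EE[\varphi(x+\xi)z^{\xi+\eta}]\bigr\}.
\]
As $\varphi$ is $1$-Lipschitz and at most $M$, the modulus of the expression in
braces is at most $1+M|1-\EE z^{\xi+\eta}|+\EE|\xi|\le C$. The law of $(\xi,\eta)$
is constant on each half of the cycle. From $o$, the cycle is entered with
probability at most $2w_k/M$, and $|f_k|\le M$. It cannot be entered directly
from another cycle.

(ii) We use \eqref{eq:pert}. Only steps of type (b) with $\xi=n>N$ contribute to
$(\vc P^{(N)}-\vc P)f_k$. For these steps, $h_k(n)=h(n)$ and
$\varphi(x+N)=\varphi(x+n)=M$. Truncation thus changes the value of $f_k$ by
$Mz^{x+j}z^\eta(z^N-z^n)$. The factor $z^\eta(z^N-z^n)$ equals $z^N(1-z^{n-N})$
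in the lazy variant and $-(1-z^{n-N})$ in the parity variant. Hence
\begin{equation}\label{eq:kappa}
|(\piN-\vc\pi)(\vc I-\vc P)f_k|=\lambda(M-1)\,|\kappa|\,|D_k(N)|,\qquad
\kappa:=\sum_{x,j}\pi^{(N)}(x,(k,j))\,b_jz^{x+j}.
\end{equation}
It remains to show that $|\kappa|\ge w_k/10$.

Let $s\ge0.49$ be the $\nu_k$-mass of the first half of the cycle. The sums of
$z^j$ over the two halves are $\pm2/(1-z)$, and $|1-z|\le2\pi/d$. Therefore
\begin{equation}\label{eq:bias}
\Bigl|\sum_j\nu_k(j)b_jz^j\Bigr|
=\Bigl(s-\frac{1-s}4\Bigr)\frac4{d\,|1-z|}\ge0.36\cdot\frac2\pi\ge\frac15 .
\end{equation}
Let $\xi_t^*$ be i.i.d.\ with the law in (a), independent of $R$. We can realize
our increments by replacing some positive $\xi_t^*$ with zero, so that
$\xi_t\le\xi_t^*$. Start from level zero with $J_0\sim\vc\varpi$. Then the level
of the truncated chain never exceeds the reflected walk $X^*_t$ driven by
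$\xi^*$, which is independent of $R$. In steady state,
$\PP(X^*=0)/2=-\EE\xi^*=0.49$, so $\PP(X^*>0)=1/50$. Letting $t\to\infty$ gives
\[
\sum_{x\ge1}\sum_j\pi^{(N)}(x,(k,j))\le w_k/50 .
\]
Replacing $z^x$ by $1$ in $\kappa$ thus changes it by at most $w_k/25$. The
result of this replacement is $w_k\sum_j\nu_k(j)b_jz^j$. By \eqref{eq:bias},
$|\kappa|\ge w_k(1/5-1/25)\ge w_k/10$.
\end{proof}

\begin{LEM}\label{lem:D}
In both variants,
\begin{equation}\label{eq:Dmax}
\max\{|D_k(N)|,\,|D_k(N+L_k)|\}\ge Q_{L_k}(N)/8 .
\end{equation}
If $h$ is nonincreasing on $\{N+1,N+2,\dots\}$, then $|D_k(N)|\ge Q_{L_k}(N)/8$.
\end{LEM}

\begin{proof}
We omit the index $k$. By \eqref{eq:D},
\[
D(N)-z^LD(N+L)=(1-z)\sum_{\ell=0}^{L-1}\ol H(N+\ell)z^\ell .
\]
Here $|1-z|\ge1/(2L)$, and $\operatorname{Re}z^\ell\ge1/2$ for $0\le\ell<L$. The
modulus is therefore at least $Q_L(N)/4$, which proves \eqref{eq:Dmax}.

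For the second claim, put $a_m=h(N+m)-h(N+m+1)\ge0$ and
$s_m=\sum_{n=1}^m(1-z^n)$. Then $D(N)=\sum_{m\ge1}a_ms_m$ and
$Q_L(N)\le\sum_{m\ge1}a_m\min(m,m^2/L)$. It suffices to prove that
\[
\operatorname{Re}s_m-\operatorname{Im}s_m\ge\tfrac14\min(m,m^2/L).
\]
In the parity variant, $s_m$ is real and at least $m$. In the lazy variant,
$\omega=\pi/(4L)$. The partial sums $\sum_{n=1}^m\sin n\omega$ and
$\sum_{n=1}^m\cos n\omega$ have period $8L$. The former are nonnegative. The
latter are largest at $m=2L$, where they are at most
$\int_0^{2L}\cos(\omega t)\,dt=4L/\pi$. In particular, both
$\operatorname{Re}s_m$ and $-\operatorname{Im}s_m$ are nonnegative. For
$m\le2L$, the bound $\sin n\omega\ge n/(2L)$ gives
$-\operatorname{Im}s_m\ge m^2/(4L)$. For $m>2L$, we have
$\operatorname{Re}s_m\ge m-4L/\pi\ge m/4$.
\end{proof}

\subsection{Completion of the proof}

First, we prove part (ii) of Theorem~\ref{th:lower}. Take $\Theta=1$. Let
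$f=\sum_{k:M_k\le N}\epsilon_kf_k$, with complex numbers $\epsilon_k$ of modulus
one chosen so that each $\epsilon_k(\piN-\vc\pi)(\vc I-\vc P)f_k$ is nonnegative.
Lemma~\ref{lem:test}(i) gives $|(\vc I-\vc P)f|\le C$ everywhere. By
Lemmas~\ref{lem:test}(ii) and \ref{lem:D}, for all large $N$,
\begin{equation}\label{eq:sum}
\Delta_N\ge c\sum_{k\ge k_0:\,M_k\le N}M_k^{1-1/p}Q_{L_k}(N).
\end{equation}
The function $Q_L(N)$ is nonincreasing in $L$, and $LQ_L(N)$ is nondecreasing.
Consider $W_1$ for the parity variant and $W_2$ for the lazy variant. The terms
with $M_k\le m<M_{k+1}$ add up to at most $CM_k^{1-1/p}Q_{L_k}(N)$. Those with
$m<M_{k_0}$ add up to at most $CQ_{L_{k_0}}(N)$. Thus \eqref{eq:sum} proves (ii).

Next, we prove part (iii). Keep a single cycle of the parity variant, and let
every step be of type (b). The additive process preserves $S_t+J_t$ modulo $2$,
so $\vc G$ interchanges the two phases. The two states at level zero communicate.
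From them, an upward jump followed by downward steps reaches any state of either
parity, so $\vc P$ is irreducible. We have
$\ol{\vc A}(n)\vc e=\lambda\ol H(n)(1,1/4)^\top$ for $n\in\bbZ_+$, and
Assumption~\ref{as:basic} holds as in Lemma~\ref{lem:class}. Let
$f(x,j)=(x\wedge N)(-1)^{x+j}$. The computation in Lemma~\ref{lem:test} applies
with $w_k$ replaced by $1$, the cutoff $M$ by $N$, and the factor $1-1/M$ by $1$.
It gives $|(\vc I-\vc P)f|\le\EE|\xi|\le1$ and $|\kappa|\ge1/10$. By
Lemma~\ref{lem:D}, $\Delta_N\ge\lambda N\ol H(N)/80$ for all large $N$.

Finally, we prove part (i). Use the parity variant, or the lazy variant if
$p\ge2$. In either case,
\begin{equation}\label{eq:window}
L_k\le M_k^{1-1/p}.
\end{equation}
This is the only use of the condition $p\ge2$. In the rest of the proof, the
constants $c$ and $C$ do not depend on $\Theta$.

By Lemma~\ref{lem:hazard}, there are infinitely many integers $n$ with
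$\ol F(n)\le Cn^{1-1/p}\ol H(n)$. For each large such $n$, choose $k\ge k_0$ with
$2M_k\le n<8M_k$, and put $n'=n-L_k\ge M_k$. Since $Q_{L_k}(n')\ge\ol H(n)$,
equations \eqref{eq:Q} and \eqref{eq:window} give
\[
\ol F(n')=\ol F(n)+L_kQ_{L_k}(n')/\mu\le CM_k^{1-1/p}Q_{L_k}(n').
\]
By \eqref{eq:Dmax} and Lemma~\ref{lem:class}, at least one $N\in\{n',n\}$
satisfies
\begin{equation}\label{eq:large}
w_kM_k|D_k(N)|\ge c\,\Theta\ol F(n')\ge c\,\Theta\theta_N .
\end{equation}

To transfer this bound to the law of the level, we change the holding times of
the phases. For a bounded real column vector $\vc\zeta$ on $\bbM$, define the
seminorm
\[
\Gamma_N(\vc\zeta)=\sum_{x=0}^\infty|(\piN(x)-\vc\pi(x))\vc\zeta| .
\]
Let $\mathcal U$ consist of the indicator of $o$ and, for every $k$, the
restrictions of $\cos j\omega_k$ and $\sin j\omega_k$ to each half of cycle $k$,
extended by zero. By Lemma~\ref{lem:test}(i), $(\vc I-\vc P)f_k$ is a sum of five
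products, each of a member of $\mathcal U$ and a function of the level that is
bounded in modulus by $C$. Lemma~\ref{lem:test}(ii) and \eqref{eq:large} then
show that, for infinitely many $N$, some $\vc\zeta_N\in\mathcal U$ has
$\Gamma_N(\vc\zeta_N)\ge c\,\Theta\theta_N$.

Let $\vc y=3\vc e+\sum_{\vc\zeta\in\mathcal U}\epsilon_{\vc\zeta}\vc\zeta$, where
the $\epsilon_{\vc\zeta}$ are independent fair signs. Each phase lies in the
support of at most two members of $\mathcal U$, so $\vc e\le\vc y\le5\vc e$.
Reversing the sign of $\vc\zeta_N$ changes $\vc y$ by $\pm2\vc\zeta_N$. By the
triangle inequality, $\Gamma_N(\vc y)\ge\Gamma_N(\vc\zeta_N)$ with probability at
least $1/2$. By Fatou's lemma, these events occur infinitely often with
probability at least $1/2$. We fix a realization $\vc y$ for which they do.

Now slow the chain down: in phase $i$ it makes its original step with probability
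$1/y_i$, and otherwise it does not move. The new chain has the same $G$-matrix.
It satisfies Assumption~\ref{as:basic} with $\vc v=\vc0$, and it is lazy if the
old one is. Its return time to $o$ exceeds $m$ with probability at most
$\PP_o(\tau>m/10)+\PP(B_m\le m/10)$, where $B_m$ is binomial with parameters $m$
and $1/5$. It therefore stays in the same class.

The stationary distributions of the new chain and of its truncation are
$\pi(x,i)y_i/(\vc\varpi\vc y)$ and $\pi^{(N)}(x,i)y_i/(\vc\varpi\vc y)$. The
normalizing constants agree because $\vc\pi$ and $\piN$ have the same phase
marginal. Both $\sigma$ and $\vc\varpi\vc A(n)\vc e$, $n\in\bbN$, are divided by
$\vc\varpi\vc y$, so $\theta_N$ is unchanged. For the new chain we obtain
\[
\lev_N=\frac{\Gamma_N(\vc y)}{\vc\varpi\vc y}\ge\frac{c\,\Theta}5\,\theta_N
\qquad\text{for infinitely many }N.
\]
Taking $\Theta$ large enough proves (i), and with it Theorem~\ref{th:lower}.\qed

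\end{document}
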